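# Polynomial or PSPACE-Hard: A Dichotomy for Compositional Inference over Factor Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Many inference queries on circuits are compositions of aggregations, products and elementwise mappings over several semirings. The circuit properties known to make these compositions tractable are sufficient conditions, and they guarantee polynomial time for a bounded number of operators. In this paper, we classify compositional inference with any number of operators by the *factors* from which the input models are built. For every set of nonnegative rational factors on a fixed finite domain, one of two cases holds. In the first, the factors share a symmetry that we call an *exchange map*. Every query over positive semifields with multiplicative mappings then takes polynomially many operations on smooth and decomposable input circuits, without determinism or compatibility. In the second, queries with sums, products and reciprocals are PSPACE-hard to approximate. Moreover, for each level of the polynomial hierarchy, some fixed query on two compatible deterministic circuits is hard for that level. We extend the dichotomy to tree-shaped queries on finitely many factors over arbitrary semifields, and give a second dichotomy for arbitrary semirings and mappings.

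## 1 Introduction

Knowledge compilation performs inference in two steps. A model, given as a product of factors, is first converted into a circuit, and queries are then answered using the structural properties of that circuit [9]. Many queries require several operations in succession. Marginal MAP maximizes a sum, and causal adjustment formulae multiply and divide marginals. Probabilistic answer set programming averages a ratio of model counts.

Wang, Mauá, Van den Broeck and Choi [19] showed that such queries are built from three operators: aggregation, product and elementwise mapping. They gave conditions under which each operator is tractable, and determined which circuit properties it preserves. Their analysis leaves two questions. The conditions are sufficient but may not be necessary. Also, a product can square the size of a circuit, so the general polynomial bound needs the number of operators to be fixed.

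We address both questions for models specified by their factors. Fix a set $\Gamma$ of factors, such as clauses, parity checks or Ising couplings, that may be placed on any variables. For which $\Gamma$ are *all* compositional queries tractable?

For a single sum, the answer is given by the dichotomies for counting constraint satisfaction [3, 6, 7, 10]. One might expect each further operator to shrink the tractable class, as happens for circuits, where marginals are easy and marginal MAP is hard. We show that, for nonnegative factors and multiplicative mappings, it does not shrink at all. Outside this class, compositional inference is PSPACE-hard even to approximate.

Our contributions are summarized in Table 1. We introduce *exchange maps*, a condition preserved by all three operators in every semifield (Section 3.1). We give an algorithm under this condition whose cost is polynomial in the number of operators (Section 3.2). We then prove hardness whenever the condition fails (Sections 3.3 and 3.4). For nonnegative factors, hardness persists in the setting of [19], with a fixed query on compiled, compatible and deterministic circuits. Finally, we treat literal weights, where every tractable language has linear-size marginally deterministic circuits, and arbitrary mappings, where the tractable class is smaller (Section 4).

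**Table 1.** Dichotomies on a fixed finite domain. Tractable means polynomially many bit operations, semiring operations and mapping evaluations. In each row, failure of the condition makes the queries PSPACE-hard to approximate.

| Factors | Queries (any number of operators) | Tractability condition | Result |
|---|---|---|---|
| Nonnegative rational | Positive semifields, multiplicative mappings | Exchange map of order 1 | Thm. 5 |
| Finitely many, over any semifields | Tree-shaped; any semifields, multiplicative mappings | Exchange map of some order | Thm. 6 |
| Nonnegative rational | Any commutative semirings, any mappings | Flatness | Thm. 8 |

## 2 Preliminaries

**Notation.** All variables range over a fixed finite set $D$, and implicit constants may depend on $D$. Sets of variables are written $\mathbf X$ and their assignments $\mathbf x$. We view $f(\mathbf X,\mathbf Y)$ as a matrix with rows indexed by $\mathbf x$. Two rows *overlap* if both are nonzero in some column.

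**Semirings.** All semirings are commutative. A *mapping* is a function $\tau$ between semirings with $\tau(0)=0$.

**Definition 1 (Semifield).** A *semifield* is a semiring whose nonzero elements form a group under $\otimes$. It is *positive* if $a\oplus b=0$ implies $a=b=0$. A mapping between semifields is *multiplicative* if $\tau(1)=1$ and $\tau(a\otimes b)=\tau(a)\otimes\tau(b)$.

The Boolean semiring $\mathcal B$, the probability semiring $\mathcal P$ and the $(\max,\cdot)$ semiring $\mathcal M$ are positive semifields. Support mappings, the identity between $\mathcal P$ and $\mathcal M$, and the powers $a\mapsto a^\beta$ are multiplicative. As in [19], we set $0^\beta=0$, in particular for the reciprocal.

**Algebraic Circuits.** We use the circuits of [19], with input nodes given as tables. A circuit is *smooth* if the children of each sum have equal scopes, and *decomposable* if the children of each product have disjoint scopes. It is *$\mathbf X$-deterministic* if, at each sum whose scope meets $\mathbf X$, the supports of the children have disjoint projections onto $\mathbf X$. It is *deterministic* if this holds for the set of all variables. Two smooth and decomposable circuits on the same variables are *compatible* if products with equal scopes split them in the same way.

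**Definition 2 (Language).** A *language* $\Gamma$ is a set of functions, each from some $D^n$ to a semifield. When they share a semifield, a *$\Gamma$-model* is a finite product of members of $\Gamma$ applied to tuples of variables. Variables may be repeated or unused. A *$\Gamma$-marginal* is an aggregate of a $\Gamma$-model over a subset of its variables.

**Definition 3 (Query).** A *query* is a rooted directed acyclic graph whose sources are input functions. Every other node applies an aggregation $\bigoplus_{\mathbf w}f$, a product $f\otimes g$, or a mapping $\tau\circ f$. Its *value* is the root function at a given assignment to the free variables (the evidence). Its *size* is the length of its description, including the inputs. A query is *tree-shaped* if no node is used twice.

We call a family of queries *$\mathsf C$-hard to approximate* if the following is $\mathsf C$-hard for every $\varepsilon>0$: given a query of size $s$ with a positive real value, distinguish a value of at least $2^{s^{1-\varepsilon}}$ from a value of at most $2^{-s^{1-\varepsilon}}$.

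## 3 Compositional Inference: A Dichotomy

We first define the condition and show that it composes. We then show that it is sufficient for tractability and that its failure implies hardness. The algorithms and longer proofs are in Appendix A.

### 3.1 Exchange Maps

Fix $K\ge1$ and let $A=D^{4K}$. Write $\langle a,b,c,d\rangle\in A$ for the tuple made of $K$ copies of $a$, followed by $K$ copies each of $b$, $c$ and $d$. An assignment $\mathbf z$ of elements of $A$ to the variables of $f$ consists of $4K$ ordinary assignments $\mathbf z^{(1)},\dots,\mathbf z^{(4K)}$. Define

$$f^{\otimes}(\mathbf z)=\bigotimes_{r=1}^{4K}f(\mathbf z^{(r)}).$$

**Definition 4 (Exchange Map).** An *exchange map of order $K$* is a bijection $\pi:A\to A$ such that, for all $a,b\in D$,

$$\pi\langle a,a,a,b\rangle=\langle a,a,a,b\rangle,\qquad \pi\langle a,b,b,a\rangle=\langle a,b,a,b\rangle .$$

A function $f$ is *$\pi$-invariant* if $f^\otimes(\pi\mathbf z)=f^\otimes(\mathbf z)$ for all $\mathbf z$, where $\pi$ acts on each variable separately. A language *has* the exchange map $\pi$ if all its members are $\pi$-invariant.

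For a distribution and $K=1$, invariance says that four independent samples can be recombined, one variable at a time, into four independent samples.

**Example 1 (Group Constraints).** If $D$ is a group, take $\pi(a,b,c,d)=(a,b,ab^{-1}c,ba^{-1}d)$. The indicator of every coset of a subgroup of $D^n$ is invariant. This includes systems of parity checks, which can require decomposable Boolean circuits of exponential size [2].

**Example 2 (Tied Variables).** Let $\pi$ swap the last two entries of $(a,b,c,d)$ exactly when $a\ne b$. Every unary function is invariant, as is the constraint $Y=\sigma(X)$ for every permutation $\sigma$ of $D$.

**Theorem 1 (Composability).** *Over semifields, $\pi$-invariance is preserved by aggregation, product, multiplicative mapping, substitution of variables, and fixing a variable to a value.*

*Proof.* We have $(f\otimes g)^\otimes=f^\otimes\otimes g^\otimes$ and $(\tau\circ f)^\otimes=\tau\circ f^\otimes$. By distributivity,

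$$\Big(\bigoplus_{y}f\Big)^{\otimes}(\mathbf z)=\bigoplus_{t\in A}f^\otimes(\mathbf z,t)=\bigoplus_{t\in A}f^\otimes(\pi\mathbf z,\pi t)=\Big(\bigoplus_{y}f\Big)^{\otimes}(\pi\mathbf z),$$

where the last step uses that $\pi$ is a bijection. Substitution commutes with $\pi$, and $\pi$ fixes each $\langle a,a,a,a\rangle$. ∎

The proof does not depend on which addition is used, so the condition survives every change of semiring. It also has strong consequences. Recall that a *Mal'tsev operation* is a map $m:D^3\to D$ with $m(a,b,b)=m(b,b,a)=a$. It acts on tuples coordinatewise.

**Lemma 1 (Exchange Identity).** *Let $f(\mathbf X,\mathbf Y)$ be invariant under an exchange map $\pi$ of order $K$. Any entries $a=f(\mathbf x,\mathbf y)$, $b=f(\mathbf x',\mathbf y)$, $c=f(\mathbf x,\mathbf y')$, $d=f(\mathbf x',\mathbf y')$ satisfy*

$$(ab^2c)^K=(a^2bd)^K. \tag{1}$$

*In particular, if $K=1$ then overlapping rows are proportional. Moreover, the supports of all $\pi$-invariant functions are closed under one Mal'tsev operation.*

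*Proof.* Give $\mathbf X$ the value $\langle\mathbf x,\mathbf x',\mathbf x',\mathbf x\rangle$ and $\mathbf Y$ the value $\langle\mathbf y,\mathbf y,\mathbf y,\mathbf y'\rangle$. The two sides of (1) are the values of $f^\otimes$ before and after applying $\pi$.

Let $m(u,v,w)$ be the last coordinate of $\pi\langle v,u,u,w\rangle$. This is a Mal'tsev operation by Definition 4. If $\mathbf u,\mathbf v,\mathbf w$ lie in the support of $f$, then $f^\otimes(\pi\langle\mathbf v,\mathbf u,\mathbf u,\mathbf w\rangle)\neq0$. The last factor of this product is $f(m(\mathbf u,\mathbf v,\mathbf w))$. ∎

Conversely, it suffices to know the identity for ordinary sums of products.

**Theorem 2 (Existence of Exchange Maps).** *A complex-valued language $\Gamma$ has an exchange map of order $K$ if and only if every $\Gamma$-marginal satisfies (1) for every split of its variables.*

For finite nonnegative languages and $K=1$, the latter condition is the *balance* of Cai, Chen and Lu [7]. Theorems 1 and 2 therefore show that balance, a property of sums in one semiring, is inherited by the output of every query over semifields with multiplicative mappings.

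**Example 3 (Signs).** The factor $(-1)^{xy}$ on $\{0,1\}$ violates (1) for $K=1$. Its marginals are quadratic Gauss sums over $\mathbb F_2$, which are real and have constant absolute value on an affine support. They satisfy (1) for $K=2$, so this factor has an exchange map of order 2.

### 3.2 Tractable Composition of Operators

Example 1 shows that intermediate results cannot always be stored as small circuits. Instead, we store the support of each result by $O(n)$ tuples that generate it under the Mal'tsev operation, where $n$ is the number of variables.

**Theorem 3 (Tractable Composition).** *Fix an exchange map $\pi$. Consider queries over semifields, with multiplicative mappings and $\pi$-invariant inputs.*

1. *Tree-shaped queries whose inputs are tables can be evaluated with polynomially many bit operations, semifield operations, equality tests and mapping evaluations.*
2. *If $\pi$ has order 1 and the semifields are positive, the same holds for all queries whose inputs are smooth and decomposable circuits. Each intermediate function of $n$ variables is stored using $O(n)$ tuples and $O(n)$ semifield elements.*
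3. *In case 2, suppose that the semifields are $\mathcal B,\mathcal P,\mathcal M$, the parameters are rational, and the mappings are support mappings and rational powers. Then one can decide whether the value is zero, and otherwise compute its logarithm within $2^{-b}$, in time polynomial in the size and $b$.*

Semifield operations include division. The input circuits need not be deterministic, structured or compatible with one another.

### 3.3 Hardness Conditions

All our hardness results come from one kind of matrix.

**Definition 5 (Obstruction).** An *obstruction* is a function $G:D^r\times D^r\to\mathbb R_{\ge0}$ that is a symmetric positive semidefinite matrix and satisfies

$$0<G(u,u')^2<G(u,u)\,G(u',u')\quad\text{for some }u,u'.$$

For example, suppose that a nonnegative matrix $M$ has two overlapping rows that are not proportional. Then $MM^{\top}$ is an obstruction, by the Cauchy–Schwarz inequality.

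**Theorem 4 (Hardness from an Obstruction).** *Let $G$ be an obstruction.*

1. *Tree-shaped queries built from copies of $G$ by sums, products and reciprocals are PSPACE-hard to approximate.*
2. *Suppose that $G$ is a $\Gamma$-marginal, with $\Gamma$ nonnegative and rational. Then PSPACE-hardness holds for queries with sums, reciprocals, one product and two inputs, where the inputs are compatible deterministic circuits computing $\Gamma$-models. For every $k\geq 1$, one fixed sequence of $O(k)$ operators on two such circuits is $\Sigma_k^p$-hard to approximate.*

In part 2, the variable sets belong to the instance. For $k=1$ the query is

$$\sum_{\mathbf x}\Big(\sum_{\mathbf y}\frac{\sum_{\mathbf w}q(\mathbf e,\mathbf x,\mathbf y,\mathbf w)}{\sum_{\mathbf w}p(\mathbf e,\mathbf x,\mathbf y,\mathbf w)}\Big)^{-1}.$$

*Proof sketch.* Normalizing a power of $G$ gives the squared cosines between finitely many vectors. A product of their integer powers can be made maximal on exactly two ordered pairs of directions, which tie by symmetry. These pairs serve as truth values. After raising to a large power, sums simulate existential quantifiers, and sums between two reciprocals simulate universal quantifiers. ∎

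### 3.4 The Dichotomy

**Theorem 5 (Dichotomy).** *Let $\Gamma$ be a finite or infinite set of nonnegative rational functions on $D$.*

1. *Suppose that $\Gamma$ has an exchange map of order 1. Then parts 2 and 3 of Theorem 3 apply whenever the input circuits are smooth and decomposable and compute $\Gamma$-marginals.*
2. *Otherwise, some $\Gamma$-marginal is an obstruction. Tree-shaped queries with sums, products and reciprocals over a finite subset of $\Gamma$ are then PSPACE-hard to approximate, and part 2 of Theorem 4 holds for $\Gamma$.*

*Proof.* In the first case, all $\Gamma$-marginals are invariant by Theorem 1. In the second, Theorem 2 gives a $\Gamma$-marginal $M$ with entries satisfying $ab\ne0$ and $bc\ne ad$. Then $MM^\top$ is both a $\Gamma$-marginal and an obstruction, and Theorem 4 applies. ∎

Signed, complex and finite-field factors need exchange maps of higher order.

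**Theorem 6 (Dichotomy over Arbitrary Semifields).** *Let $\Gamma$ be a finite language over any semifields.*

1. *If $\Gamma$ has an exchange map of some order, then every tree-shaped query with inputs from $\Gamma$, over any semifields and with any multiplicative mappings, takes polynomially many operations.*
2. *Otherwise, such queries are PSPACE-hard to approximate for a fixed finite set of mappings. If $\Gamma$ is complex-valued, reciprocal and conjugation suffice.*

## 4 Case Studies

We now specialize and extend the dichotomy. The proofs of Theorems 7 and 8 are in Appendix B.

### 4.1 Algebraic Model Counting

In algebraic model counting and its second-level version [11], each variable carries an arbitrary weight. For nonnegative weights, this corresponds to including all unary functions in $\Gamma$. The tractable languages then have circuits with the properties used in [19].

**Theorem 7 (Literal Weights).** *Let $\Gamma$ be a nonnegative rational language that contains all nonnegative rational unary functions and has an exchange map of order 1. Let $f$ be a function of $n\ge1$ variables computed by a query as in part 1 of Theorem 5. For every chain $\mathbf X_1\subseteq\dots\subseteq\mathbf X_k$, the function $f$ has a smooth, decomposable and deterministic circuit of size $O(n)$ that is $\mathbf X_j$-deterministic for all $j$. It can be constructed with polynomially many operations.*

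Thus, with literal weights, either compositional inference is PSPACE-hard or every chain of marginal determinisms can be enforced at linear size.

### 4.2 Arbitrary Mappings

The same-decision probability uses a threshold, which is not multiplicative. We therefore also classify the full query language of [19]. Call a nonnegative language *flat* if each of its marginals is constant on its support. The language of Example 1 is flat, and that of Example 2 is not when $|D|\ge2$.

**Theorem 8 (Dichotomy for Arbitrary Mappings).** *Let $\Gamma$ be a nonnegative rational language.*

1. *Suppose that $\Gamma$ is flat, and that the inputs are smooth and decomposable circuits computing $\Gamma$-marginals. Then every query over any commutative semirings, with any mappings, takes polynomially many operations.*
2. *Otherwise, queries over a finite subset of $\Gamma$ with sums, products, reciprocals and the mapping $a\mapsto[a\ge1]$ are PSPACE-hard to approximate.*

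### 4.3 Strictly Positive Models

Causal identification usually assumes a strictly positive distribution. For strictly positive factors, the dichotomy takes a simple form.

**Corollary 1.** *A language of strictly positive rational functions falls under part 1 of Theorem 5 if and only if each member is a product of unary functions.*

*Proof.* Such products are invariant under the map of Example 2. Conversely, by Lemma 1, a strictly positive invariant function has rank one across every split. It is therefore a product of unary functions. ∎

Hence one strictly positive interaction, however weak, yields all the hardness results of Theorem 4.

## 5 Related Work

Compositional analyses of circuits were developed for Boolean functions [9], probability distributions [16, 18] and general semirings [19]. Nested queries over several semirings have also been studied for graphical models and databases [1, 14, 15]. The tractability results in these works restrict the structure of the representation. Our classification restricts the factors and allows any structure.

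The dichotomies for counting constraint satisfaction [3, 5, 6, 7, 10] separate polynomial time from #P-hardness for one sum of products, and we use several of their ideas:

- Generating sets for Mal'tsev relations come from [4, 10].
- Summing out a variable through classes of proportional rows, and embedding the weights multiplicatively into $\mathbb C$, come from Cai and Chen [6].
- Writing a function as a product of unary weights on its support comes from Cai, Chen and Lu [7].
- Automorphisms of a power of the language were used in [7, 10] to decide balance. Our proof of Theorem 2 follows the same method, which goes back to Lovász [13]; see also [20].

Liu and Meng [12] recently showed that the criterion of [6] is decidable and reduces to its orthogonality condition. Berkholz, Mengel and Wilhelm [2] characterized the relational languages that compile to small circuits. The decomposition behind Theorem 7 is close to theirs and to that of [8].

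What we add is that one symmetry is preserved across all semifields and multiplicative mappings, so tractability extends to unbounded composition. We also add the matching PSPACE-hardness and the hardness on compiled circuits. By contrast, quantified constraint satisfaction, which composes only logical operators, has languages that are complete for several intermediate classes [21].

## 6 Conclusion

We have classified compositional inference by the factors of the input models. With multiplicative mappings the boundary is the existence of an exchange map, and with arbitrary mappings it is flatness. The tractable languages are algebraically special, as Corollary 1 shows. For every other nonnegative rational language, compatibility and determinism do not suffice even for some fixed query, unless $\mathsf P=\mathsf{NP}$.

The results have three limitations. They classify the whole family of queries, so a particular query may still be easy on circuits from a hard language. Invariance of an input circuit is assumed and is not tested by the algorithm. Finally, for fields we treat tree-shaped queries and count field operations. Shared subqueries and bit complexity remain open in that case.

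## A Algorithms and Proofs

### A.1 Existence of Exchange Maps

*Proof of Theorem 2.* One direction follows from Theorem 1 and Lemma 1. For the other, assume that all $\Gamma$-marginals satisfy (1). There are finitely many bijections of $A=D^{4K}$. If none worked for $\Gamma$, then none would work for some finite subset. We may thus assume that $\Gamma$ is finite.

Let $A_0\subseteq A$ consist of the tuples $\langle a,a,a,b\rangle$ and $\langle a,b,b,a\rangle$. Let $\iota:A_0\to A$ be the inclusion, and let $\sigma:A_0\to A$ be the map prescribed in Definition 4. Both maps are injective.

We use $A$ also as a set of variables. For a $\Gamma$-model $\mu$ on these variables, a partition $\Pi$ of $A$, and $\lambda\in\{\iota,\sigma\}$, put

$$Z_\lambda(\mu,\Pi)=\sum_h\mu^\otimes(h),$$

where $h:A\to A$ ranges over the maps that extend $\lambda$ and are constant on each block of $\Pi$.

We claim that $Z_\iota(\mu,\Pi)=Z_\sigma(\mu,\Pi)$. If some block contains two elements of $A_0$, both sums are empty. Otherwise, identify the variables in each block and sum out the blocks that miss $A_0$. This gives a $\Gamma$-marginal $M$ on the variables $A_0$, with $Z_\lambda(\mu,\Pi)=M^\otimes(\lambda)$. Split its variables as follows:

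- $\mathbf X$ consists of the variables $\langle a,b,b,a\rangle$ with $a\ne b$. Such a variable gets the value $a$ in $\mathbf x$ and $b$ in $\mathbf x'$.
- $\mathbf Y$ consists of the variables $\langle a,a,a,b\rangle$. Such a variable gets the value $a$ in $\mathbf y$ and $b$ in $\mathbf y'$.

Then $M^\otimes(\iota)$ and $M^\otimes(\sigma)$ are the two sides of (1), which proves the claim.

By Möbius inversion on the lattice of partitions, the sum over injective $h$ is a linear combination of the $Z_\lambda(\mu,\Pi)$, with coefficients independent of $\lambda$. An injective map $A\to A$ is a bijection. So, for every $\mu$,

$$\sum_{h\text{ bijective, extending }\iota}\mu^\otimes(h)=\sum_{h\text{ bijective, extending }\sigma}\mu^\otimes(h). \tag{2}$$

Let $I$ be the finite set of pairs $(f,\mathbf z)$, where $f\in\Gamma$ and $\mathbf z$ is a tuple over $A$ of the arity of $f$. Associate with $h$ the vector $w(h)=(f^\otimes(h\mathbf z))_{(f,\mathbf z)\in I}$. If $\mu$ contains the factor indexed by $i\in I$ exactly $k_i$ times, then $\mu^\otimes(h)=\prod_iw_i(h)^{k_i}$, where an exponent of zero contributes 1.

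Distinct vectors $w$ give distinct characters of the monoid $\mathbb N^I$, and distinct characters are linearly independent. Hence the same multiset of vectors occurs on both sides of (2). The vector $w(\mathrm{id})$ occurs on the left. So some bijection $\pi$ extending $\sigma$ has $w(\pi)=w(\mathrm{id})$. This is the required exchange map. ∎

### A.2 Representing Supports

Let $R\subseteq D^n$ be closed under a Mal'tsev operation $m$. Its *signature* is the set of triples $(i,a,b)$ for which two tuples of $R$, possibly equal, agree before position $i$ and have $a$ and $b$ at position $i$. A *frame* is a subset of $R$ with $O(n)$ tuples and the same signature. We use the following published result.

**Fact (Bulatov and Dalmau [4]).** *Fix a Mal'tsev operation $m$ on a finite set, and let $R$ be closed under $m$. The closure of a frame for $R$ under $m$ is $R$. Given such a frame and a constraint on at most two positions that is closed under $m$, one can compute in polynomial time a frame for the tuples of $R$ that satisfy the constraint.*

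The constraints $X_i=a$ and $X_i=X_j$ are closed under $m$. A frame thus gives a polynomial-time *extension test*, which decides whether a partial assignment extends to a tuple of $R$ and finds such a tuple.

Conversely, an extension test gives a frame. For each $i$ and $a$, find a tuple $\mathbf t\in R$ with $t_i=a$, if there is one. For each $b$, try to extend $(t_1,\dots,t_{i-1},b)$. Keep all tuples found. If $\mathbf u,\mathbf v$ witness $(i,a,b)$, then $m(\mathbf t,\mathbf u,\mathbf v)$ is such an extension, so no triple is missed.

Passing through extension tests, we can compute frames for projections, reorderings and Cartesian products. The same holds for any union that is known to be closed under $m$. Imposing equalities on a Cartesian product gives a frame for a join.

### A.3 Tractable Aggregation

Fix $\pi$ and the operation $m$ of Lemma 1. We represent an invariant function by a frame for its support and an *evaluator*, which returns its value at a given assignment.

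**Lemma 2 (Row Classes).** *Let $f(\mathbf X,Y)$ be $\pi$-invariant, where $Y$ is one variable. Write $\mathbf x\approx\mathbf x'$ if the two rows are nonzero and proportional. Then $\approx$ is closed under $m$ and has at most $|D|$ classes.*

*Proof.* We first note that finite multiplicative subgroups of a semifield are cyclic. A semifield that is not positive contains an additive inverse of 1, so it is a field, where this is standard. In a positive semifield, the sum $s$ of a finite subgroup is nonzero and satisfies $us=s$ for each member $u$. The subgroup is then trivial.

The group generated by the nonzero values of $f$ is therefore finitely generated with cyclic torsion. So it has an injective homomorphism $\chi$ into $\mathbb C^\times$. Put $\chi(0)=0$. By the proof of Theorem 1, the function

$$g(\mathbf x,\mathbf x')=\sum_y\chi(f(\mathbf x,y))\,\overline{\chi(f(\mathbf x',y))}$$

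is invariant. If $g(\mathbf x,\mathbf x')\neq0$, apply (1) to the principal submatrix on $\{\mathbf x,\mathbf x'\}$ and take absolute values. This gives $|g(\mathbf x,\mathbf x')|^2=g(\mathbf x,\mathbf x)g(\mathbf x',\mathbf x')$. By the equality case of Cauchy–Schwarz, the two complex rows are proportional. Since $\chi$ is injective, $\mathbf x\approx\mathbf x'$. Conversely, $\mathbf x\approx\mathbf x'$ implies $g(\mathbf x,\mathbf x')\ne0$.

Thus $\approx$ is the support of $g$, and is closed under $m$. Rows from different classes map to orthogonal nonzero vectors in $\mathbb C^{D}$, so there are at most $|D|$ classes. ∎

**Algorithm 1 (AGG).** The input is a representation of $f(\mathbf X,Y)$, and the output is one of $\bigoplus_yf$. If $\mathbf X$ is empty or $f=0$, compute the result directly. Otherwise:

1. Compute a frame for the projection $P$ of the support onto $\mathbf X$.
2. Evaluate the rows of the frame tuples, and keep one representative of each class found. Apply $m$ to triples of representatives, keeping any result in a new class, until no new class appears. Let $\mathbf x^j$, $j\in J$, be the representatives.
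3. Compute a frame for each class $P_j$.
4. Choose $y_j$ with $f(\mathbf x^j,y_j)\ne0$, and set $c_j=\big(\bigoplus_yf(\mathbf x^j,y)\big)/f(\mathbf x^j,y_j)$.
5. Return a frame for the union of the $P_j$ with $c_j\ne0$. The new evaluator returns $c_j\otimes f(\mathbf x,y_j)$ if $\mathbf x\in P_j$, and $0$ if $\mathbf x\notin P$.

After step 2, the union of the classes found is closed under $m$, by Lemma 2. It contains a frame for $P$, so it equals $P$. Step 2 also gives the table of the Mal'tsev operation $m'$ that $m$ induces on $J$.

For step 3, consider the relation $\{(\mathbf x,j):\mathbf x\in P_j\}$. It is closed under $m$ on the first positions and $m'$ on the last. Its last position is determined by the others. The frame tuples of $P$ and the representatives, each labelled by its class, therefore form a frame for it.

To work on a single domain, regard this relation as one over $D\times J$, padding each position with a fixed element of the other factor. It is closed under the Mal'tsev operation $m\times m'$, for which there are only finitely many possibilities. The Fact lets us fix the last position to $j$, which gives an extension test and a frame for $P_j$.

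The evaluator in step 5 is correct because the rows of one class are proportional. The union in step 5 is the support of $\bigoplus_yf$. It is closed under $m$ by Theorem 1, so its frame can be computed.

Algorithm 1 makes polynomially many calls to the evaluator of $f$. The evaluator it returns makes at most *one* such call.

### A.4 Tractable Composition of Operators

*Proof of Theorem 3.* All intermediate functions are invariant, by Theorem 1.

**Part 1.** Process the query from the inputs upward. A table gives an evaluator and an extension test. A mapping keeps the support and applies $\tau$ to the result of the evaluator. A product joins the supports and multiplies the results of the two evaluators. An aggregation applies Algorithm 1 to one variable at a time.

Each evaluator calls the evaluator of each child at most once. In a tree-shaped query, one evaluation thus visits each node at most once. The whole construction uses polynomially many evaluations.

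**Part 2.** The support mapping from a positive semifield to $\mathcal B$ is a semiring homomorphism. A smooth and decomposable circuit thus gives an extension test, by conditioning and Boolean aggregation [19, Theorem 1]. It also gives an evaluator.

To handle shared nodes, we replace each new evaluator by one that makes no calls. Given $f(X_1,\dots,X_n)$, let $f_n=f$ and $f_{i-1}=\bigoplus_{x_i}f_i$. Algorithm 1 provides evaluators for these functions. For $\mathbf x$ in the support of $f$, positivity gives $f_i(x_1,\dots,x_i)\ne0$ for all $i$. Overlapping rows of $f_i$ are proportional, by Lemma 1. Hence, on the support, the ratio

$$u_i(x_i)=f_i(x_1,\dots,x_i)\,/\,f_{i-1}(x_1,\dots,x_{i-1})$$

depends only on $x_i$. We compute it from one tuple of the support for each possible value of $X_i$. The ratios telescope, so

$$f(\mathbf x)=f_0\otimes\bigotimes_{i=1}^nu_i(x_i)\qquad\text{on the support of }f. \tag{3}$$

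The new evaluator tests membership using the frame and then applies (3). Each node of the query now has polynomial cost, regardless of its depth.

**Part 3.** In part 2, nonzero rows are proportional exactly when they overlap, and all $c_j$ are nonzero. Every decision of the algorithm can therefore be made from supports alone, including whether the answer is zero.

If it is nonzero, we obtain a straight-line program on positive reals of length $T=\mathrm{poly}(s)$, where $s$ is the size. Its operations are sum, maximum, product, quotient and powers with $|\beta|\le2^s$. On logarithms, each operation is Lipschitz with constant at most $2^s$ and can be approximated in time polynomial in the precision. The logarithms have magnitude $2^{O(sT)}$, and rounding errors are amplified by at most $2^{O(sT)}$. Fixed-point arithmetic with $b+O(sT)$ bits suffices. ∎

### A.5 Hardness from an Obstruction

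*Proof of Theorem 4.* Constants in this proof depend only on $G$ and, in part 2, on the marginal that defines it.

**Step 1: a dissimilarity function.** Let $E\subseteq D^r$ be the connected component containing $u$ and $u'$ in the graph of positive entries of $G$. The diagonal of $G$ is positive on $E$, because a zero diagonal entry of a positive semidefinite matrix forces a zero row.

Let $F$ be the matrix power $G^{|D|^r}$. It is positive on $E\times E$ and zero between $E$ and its complement. Its block on $E$ is positive semidefinite and has the same rank as the block of $G$, which is at least 2. For $x,x'\in E$, define

$$H(x,x')=\frac{F(x,x')^2}{F(x,x)F(x',x')},\qquad \rho(x,x')=-\ln H(x,x').$$

Write the block of $F$ as a Gram matrix, and group the elements of $E$ into classes of parallel vectors. There are at least two classes. Since $H$ is a squared cosine, $\rho$ is finite, symmetric and nonnegative. It depends only on classes, and vanishes exactly when its arguments lie in the same class.

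For each $e\in E$, the query will have a tuple of free variables with evidence $e$. An *expression* is an integer combination of terms $\rho(\cdot,\cdot)$ whose arguments are tuples of variables or elements of $E$. The exponential of an expression is a product of factors $H^{\pm1}$.

**Step 2: truth values.** Each class gives a point $(\rho(x,e))_{e\in E}$. Each point is a vertex of their convex hull, since it is the only one that vanishes in its own coordinate. Choose an edge of this polytope. There is a real combination $\ell(x)=\sum_ec_e\rho(x,e)$ that is maximal on exactly the two classes of this edge. Call them 0 and 1, choose representatives $e_0,e_1$, and let $\delta=\rho(e_0,e_1)>0$.

For small $\eta>0$, the function

$$\psi(x,x')=\ell(x)+\ell(x')+\eta\,\rho(x,x')$$

is maximal exactly when the classes of $(x,x')$ are $(0,1)$ or $(1,0)$. Call these pairs *good*. This property survives a small perturbation of the $c_e$ and $\eta$: the good pairs remain tied by symmetry, and the other inequalities are strict. We may thus take the coefficients to be rational, and then integral by scaling.

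The expression $\mathrm{pen}(x,x')=\psi(e_0,e_1)-\psi(x,x')$ is zero on good pairs. On all other pairs it is at least some constant $\gamma>0$.

**Step 3: a quadratic game.** Take a quantified Boolean formula of size $n$ with variables $\mathbf b$ and a 3-CNF matrix. Deciding its truth is PSPACE-complete. For odd $k$, it is $\Sigma_k^p$-complete when there are $k$ quantifier blocks and the first is existential [17].

Repeat clauses so that they are indexed by $j\in\{0,1\}^t$, with $t=O(\log n)$. Let $l_{j,1},l_{j,2},l_{j,3}$ be the $0/1$ values of the literals of clause $j$. Append a universal block with variables $\mathbf y\in\{0,1\}^t$ and $z_{j,i}\in\{0,1\}$, and set

$$Q=5-2\sum_{j}\sum_{i=1}^3z_{j,i}\big(1-l_{j,i}(\mathbf b)-\mathrm{dist}(\mathbf y,j)\big).$$

Here $\mathrm{dist}$ is the Hamming distance, which is affine in $\mathbf y$. The bracket equals 1 if $\mathbf y=j$ and the literal is false, and is at most 0 otherwise. So $\min_{\mathbf z}Q$ equals 5 minus twice the number of false literals in clause $\mathbf y$.

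Let $\mathrm{val}$ be the value of $Q$ when existential variables maximize and universal variables minimize. Then $\mathrm{val}\ge1$ if the formula is true, and $\mathrm{val}=-1$ if it is false.

**Step 4: encoding the game.** The quadratic coefficients of $Q$ are even, and $[v\ne v']=v+v'-2vv'$. So $Q$ is an integer combination of terms $1$, $v$ and $[v\ne v']$. In each term of the last kind, one variable is some $z_{j,i}$. The other is in $\mathbf y$ or is the variable of $l_{j,i}$.

For each Boolean variable $v$, introduce a pair of $r$-tuples of variables $(X_v,X'_v)$. Replace $1$, $v$ and $[v\neq v']$ by $\rho(e_0,e_1)$, $\rho(X_v,e_0)$ and $\rho(X_v,X_{v'})$, respectively. The resulting expression $\Phi$ equals $\delta Q$ when each $X_v$ lies in the class given by the value of $v$. On all assignments in $E$, we have $|\Phi|\le B$ for some $B=\mathrm{poly}(n)$. Take an integer $L=\mathrm{poly}(n)$ with $L\gamma>2B$, and let

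$$\Psi=\Phi-L\sum_{v\text{ existential}}\mathrm{pen}(X_v,X'_v)+L\sum_{v\text{ universal}}\mathrm{pen}(X_v,X'_v).$$

Optimize $\Psi$ over the pairs in $E^2$, from the innermost variable outward. By induction, each stage consists of the penalties of the remaining variables plus a function bounded by $B$ in absolute value. Since $L\gamma>2B$, the next optimum is attained at a good pair, which preserves this form. The value of this game is therefore $\delta\cdot\mathrm{val}$.

**Step 5: the query.** For an integer $N$, write $\exp(N\Psi)$ as a product of $N\cdot\mathrm{poly}(n)$ factors $H^{\pm1}$. Include also the factors $H(X,e_0)$ and $H(X,e_0)^{-1}$ for each quantified tuple $X$. Let $U$ and $V$ be the products of all numerators and of all denominators. Both are products of copies of $F$. Both are positive if all quantified tuples lie in $E$, and zero otherwise. Thus $U\cdot V^{-1}$ is $\exp(N\Psi)$, extended by zero.

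Eliminate the quantifier blocks from the inside. Apply $f\mapsto\sum f$ to an existential block, and $f\mapsto(\sum f^{-1})^{-1}$ to a universal block. Since $0^{-1}=0$, tuples outside $E$ never contribute.

For a block of $h$ Boolean variables, these operations differ from the maximum and minimum over $E^{2h}$ by a factor of at most $|E|^{2h}$. Hence the value $Z$ of the query satisfies

$$\big|\ln Z-N\delta\cdot\mathrm{val}\big|\le\mathrm{poly}(n).$$

The query is tree-shaped and has size $s\le N\log N\cdot\mathrm{poly}(n)$. Taking $N=n^c$, for a sufficiently large constant $c=c(\varepsilon)$, gives the required gap. This proves part 1.

**Step 6: compiling the inputs.** If $G$ is a $\Gamma$-marginal, then so is $F$. Each factor $H^{\pm1}$ contributes two copies of $F$ to $U$ and two to $V$. Give each such factor its own constant-size set of hidden variables, and use this set in both $U$ and $V$. Then $U=\sum_{\mathbf w}p$ and $V=\sum_{\mathbf w}q$ for $\Gamma$-models $p,q$ on the same variables. The query has these two inputs and one product. Its sequence of operators depends only on the quantifier blocks.

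Order the variables as follows. First come the evidence tuples and the pairs for $\mathbf y$. Then, for each variable of $\mathbf b$ in turn, comes its pair, followed by the pairs of the $z_{j,i}$ for its literals. The hidden variables of each factor $H^{\pm1}$ are placed consecutively, after both its arguments have appeared and before the next pair.

Read the variables in this order, and multiply in the terms belonging to a factor $H^{\pm1}$ when its last hidden variable is read. At any point, it suffices to remember the evidence tuples, the pairs for $\mathbf y$, one pair for $\mathbf b$, one pair for $\mathbf z$, and the hidden variables of one factor. These are $O(\log n)$ variables.

Create one sum node for each position and each assignment to the remembered variables. It has one child for each value of the next variable. That child is the product of a weighted indicator of the value with the appropriate node at the next position, or just the weighted indicator at the last position.

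This gives smooth, decomposable and deterministic circuits for $p$ and $q$ with $N\cdot\mathrm{poly}(n)$ edges. They follow the same variable order, so they are compatible. The choice of $N$ in step 5 again gives the gap. ∎

### A.6 Arbitrary Semifields

*Proof of Theorem 6.* Part 1 follows from Theorem 3.

For part 2, suppose first that $\Gamma$ is complex-valued. Its values generate a finitely generated field, which contains a finite number $K$ of roots of unity. By Theorem 2, some $\Gamma$-marginal $M$ violates (1) on two rows $\mathbf x,\mathbf x'$. Thus $ab\ne0$ and $(bc)^K\ne(ad)^K$.

It follows that $(bc)^k\ne(ad)^k$ for every $k\ge1$. Otherwise both sides would be nonzero, and $bc/ad$ would be a root of unity in this field, with $K$-th power 1. So the entrywise $k$-th powers of the two rows are never proportional.

The numbers $M(\mathbf x,\mathbf y)\overline{M(\mathbf x',\mathbf y)}$ are not all zero. By the Vandermonde determinant, their $k$-th powers have a nonzero sum for some $k\ge1$. For this $k$, define

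$$G(\mathbf u,\mathbf v)=\Big|\sum_{\mathbf y}M(\mathbf u,\mathbf y)^k\,\overline{M(\mathbf v,\mathbf y)}^{\,k}\Big|^2 .$$

This is the entrywise product of a Gram matrix and its conjugate, so it is positive semidefinite. Its entry at $(\mathbf x,\mathbf x')$ is positive, and Cauchy–Schwarz is strict there. Hence $G$ is an obstruction. It is computed by a fixed tree-shaped query with sums, products and conjugation, and Theorem 4 applies.

For general $\Gamma$, embed the group generated by the nonzero values of each $f\in\Gamma$ into $\mathbb C^\times$, as in Lemma 2. Since $\mathbb C^\times$ is divisible, this embedding extends to a multiplicative mapping $\chi_f$ on the whole semifield. By injectivity on that group, an exchange map for $\{\chi_f\circ f: f\in\Gamma\}$ would also be one for $\Gamma$. So this complex language has none, and the previous case applies. ∎

## B Case Studies

### B.1 Literal Weights

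*Proof of Theorem 7.* We may assume that the support $R$ of $f$ is nonempty. By Theorem 1, the $0/1$ indicators of $R$, of its projections and of its conditionings are invariant. They remain invariant when multiplied by unary weights. By Lemma 1, across any split, each such relation is a union of rectangles with disjoint row sets and disjoint column sets. We call these rectangles *blocks*. Two variables are *linked* if the projection onto them has at least two blocks.

**Claim 1.** *If $X,Y,Z$ are distinct, $X$ is linked to $Y$, and $Y$ is linked to $Z$, then $X$ is linked to $Z$.*

The blocks of $R_{XY}$ and $R_{YZ}$ give two partitions of the possible values of $Y$, each with at least two parts. Suppose that $X$ and $Z$ are not linked. Every pair of their possible values then occurs in $R$. So every part of the first partition meets every part of the second.

Let $w(Y)$ be 0 on one of these intersections and 1 elsewhere. The invariant function $\sum_yR_{XY}(x,y)w(y)R_{YZ}(y,z)$ has a $2\times2$ submatrix with exactly one zero. This contradicts Lemma 1.

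**Claim 2.** *Let $\mathbf U,\mathbf V$ be disjoint, with no variable of $\mathbf U$ linked to a variable of $\mathbf V$. Then $R_{\mathbf U\cup\mathbf V}=R_{\mathbf U}\times R_{\mathbf V}$.*

Take a counterexample with the fewest variables. By symmetry, we may assume that $|\mathbf U|\ge2$. It has at least two blocks $U_j\times V_j$. Put positive rational unary weights on $\mathbf V$ such that the total weights $t_j$ of the sets $V_j$ are not all equal. This is possible because the $t_j$ are distinct polynomials in the weights. Summing out $\mathbf V$ gives an invariant function $g$ that equals $t_j$ on $U_j$ and is zero elsewhere.

Split $\mathbf U$ into two nonempty parts and view $g$ as a matrix. By minimality, the claim holds for each part together with $\mathbf V$. So every nonzero row and every nonzero column of $g$ contains every $t_j$. Overlapping rows are proportional and have the same maximum, so they are equal. But then all nonzero entries of a column are equal, which is a contradiction.

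**The circuit.** By Claim 1, the variables fall into groups of pairwise linked variables, with no links between groups. By Claim 2, $R$ is the Cartesian product of its projections onto these groups. By (3), $f$ factorizes in the same way. We represent this factorization by product nodes, and a group with one variable by an input node.

For a larger group, choose a variable $X$ from the first $\mathbf X_j$ that meets the group, or any variable if none does. Create a sum node over the possible values of $X$. Each child multiplies a weighted indicator of that value with a circuit, built recursively, for the conditioned function on the rest of the group.

The circuit is smooth, decomposable and deterministic. If the scope of a sum meets $\mathbf X_j$, then its branching variable belongs to $\mathbf X_j$. So the circuit is $\mathbf X_j$-deterministic for all $j$.

Fixing $X$ strictly reduces the set of possible values of every variable linked to it. Each path therefore has at most $|D|$ sum nodes, and each variable occurs in at most $|D|^{|D|}$ input nodes. The circuit is a tree whose internal nodes have at least two children, so its size is $O(n)$. Links and possible values are found by extension tests. ∎

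### B.2 Arbitrary Mappings

*Proof of Theorem 8.* Suppose that $\Gamma$ is flat, and let $M$ be a $\Gamma$-marginal. Then $G=MM^\top$ is a $\Gamma$-marginal too. If rows $\mathbf x,\mathbf x'$ of $M$ overlap, flatness gives $G(\mathbf x,\mathbf x)=G(\mathbf x,\mathbf x')=G(\mathbf x',\mathbf x')$, so the rows are equal. Thus (1) holds for $K=1$. By Theorem 2, $\Gamma$ has an exchange map, and we can use frames for the supports of its marginals.

We maintain the following form for every node of the query. Its function equals a semiring element $c$, possibly zero, on a set $R$ and vanishes elsewhere, where $R$ is the support of some $\Gamma$-marginal. We store $c$ and a frame for $R$.

- The inputs have this form, by flatness.
- A mapping replaces $c$ by $\tau(c)$.
- A product multiplies the two constants and joins the two sets.
- For an aggregation over one variable $Y$, let $R$ be the support of $M$. Both $M$ and $\sum_yM$ are constant on their supports. So all nonempty rows of $R$ have the same size $k\le|D|$, which extension tests determine. We project $R$ and replace $c$ by the sum of $k$ copies of $c$.

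This proves part 1.

If $\Gamma$ is not flat, some $\Gamma$-marginal $g$ has $g(\mathbf u)>g(\mathbf v)>0$. Let $M(\mathbf x,\mathbf x')=[\,g(\mathbf x)\,g(\mathbf x')^{-1}\ge1\,]$. Its rows $\mathbf u$ and $\mathbf v$ both equal 1 in column $\mathbf v$, whereas in column $\mathbf u$ they equal 1 and 0. So $MM^\top$ is an obstruction computed by a fixed query. Part 1 of Theorem 4 completes the proof. ∎
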